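\documentclass{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{result}{colframe=blue!60,colback=blue!4,boxrule=0.5pt,arc=5pt}
\newcommand\R{\mathbb R}
\newcommand\K{\mathsf K}
\newcommand\I{\mathcal I}
\newcommand\D{\mathfrak D}
\newcommand\per{\mathrm{per}}

\title{Which finite volume schemes can a Graph Neural Network discover?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph Neural Network (GNN) can compute the coefficients of a finite volume
scheme from the nearby geometry of a mesh. We ask which such local rules
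converge to the heat equation. We work on quasi-uniform Delaunay meshes, allow
any receptive field, and assume neither consistency nor continuity of the rule.
First, in every dimension $d\ge2$ and for every stencil, a stable symmetric rule
that converges on each periodically repeated mesh pattern converges with order at
least one, uniformly over all meshes. Second, we classify the convergent
positive two-point rules in the plane. Each of them moves the vertices by a
local rule, gives them local weights, and applies the classical orthogonal
scheme of the resulting power diagram. Finally, a convergent two-point rule that
sees only the shape of a pair of acute cells must use the circumcentre formula.
Cell areas, face length and centroid distance do not suffice, whatever the
network.
\end{abstract}

\section{Introduction}

\paragraph{Learning a discretisation}
Message passing on a mesh resembles the exchange of fluxes between cells, and
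networks on graphs are used both as simulators \cite{Pfaff} and to learn the
coefficients of conservative discretisations \cite{Trask}. Garnier, Viquerat and
Hachem \cite{GVH} propose to use them to discover finite volume (FV) schemes for
the heat equation. From graphs with two cells they recover the flux
\begin{equation}\label{eq:centroid}
 \tau_{PN}(T_N-T_P),\qquad \tau_{PN}=A_{PN}/\delta_{PN},
\end{equation}
where $A_{PN}$ is the length of the face between the cells $P,N$ and
$\delta_{PN}$ is the distance between their centroids. They then enlarge the
receptive field to look for better schemes.

\paragraph{What is there to discover?}
The extrapolation bounds in \cite{GVH} compare the network with the scheme
\eqref{eq:centroid}. On non-orthogonal meshes, that scheme need not converge to
the heat equation \cite{Faille,EGH}. Taking the equation itself as the target
leads to two questions.
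\begin{itemize}
\item If a local rule converges on structured meshes, how accurate must it be on
unstructured ones?
\item Can a deep network find a convergent two-point flux that does not come
from the classical orthogonality condition?
\end{itemize}

\paragraph{Convergence forces consistency}
Truncation errors do not settle these questions, because an inconsistent scheme
may converge by cancellation \cite{Kreiss}. On a periodic mesh, convergence
imposes only $d(d+1)/2$ equations, however many coefficients there are. A
network, however, uses the same local rule on every mesh. We show that two
distant defects of a mesh then have no interaction energy, and that this forces
the cancellations to be local.

\paragraph{Contributions and outline.}\leavevmode
\begin{result}
\begin{enumerate}
\item A stable local rule either converges to a wrong equation on some periodic
mesh, or has error $\mathcal O(h)$ on all meshes (Theorem~\ref{th:rate}).
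\item The convergent positive two-point rules in the plane are exactly the
orthogonal schemes of locally displaced, locally weighted meshes
(Theorem~\ref{th:class}).
\item We identify the convergent two-cell rule on acute pairs
(Corollary~\ref{cor:two}), and show that no depth makes a positive two-point
rule second order at the centroids (Corollary~\ref{cor:order}).
\end{enumerate}
\end{result}
Sections~\ref{sec:fv} and~\ref{sec:gnn} define the meshes and the rules.
Sections~\ref{sec:rate} and~\ref{sec:class} state the results, and
Section~\ref{sec:related} compares them with earlier work. The proofs are in the
appendices.

\section{Numerical framework}\label{sec:fv}

\subsection{The heat equation}
Let $d\ge2$ and let $\Gamma\subset\R^d$ be a lattice. We solve
$\partial_tT=\Delta T$ on the torus $\R^d/\Gamma$, with smooth initial value
$T_0$.

\subsection{Finite volume method}
Fix a number $\rho\ge d$, which may be arbitrarily large.

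\begin{definition}[Mesh]
A mesh is a set $X\subset\R^d$ such that distinct points of $X$ are at distance
$>1$, every point of $\R^d$ is at distance $<\rho$ from $X$, and no open ball
disjoint from $X$ has more than $d+1$ points of $X$ on its boundary. Its cells
are its Delaunay simplices.
\end{definition}

A cell $P$ has volume $V_P$ and centroid $x_P$. We write $P\sim N$ for cells with
a common face. Suppose that $hX$ is $\Gamma$-periodic, with $0<h\le1$. Given
transmissibilities $\tau_{PN}=\tau_{NP}$, the scheme on $hX$ is
\begin{equation}\label{eq:scheme}
 h^2V_P\,\dot T_P=\sum_N\tau_{PN}(T_N-T_P),\qquad T_P(0)=T_0(hx_P).
\end{equation}
Time is kept continuous. We use the energy and scalar product
\[
 E(u)=\frac12\sum_{P,N}\tau_{PN}(u_N-u_P)^2,\qquad
 (u,u')_h=h^d\sum_{P\text{ in a period}}V_Pu_Pu'_P .
\]
Restricting $P$ to one period in $E$ gives $E^\per$. A quadratic form and its
bilinear form share a name. A function $\varphi$ on the torus is sampled as
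$\varphi(hx_P)$, and $\operatorname{err}_h(t)=\|(T_P(t))_P-T(\cdot,t)\|_h$.

\section{Graph neural networks}\label{sec:gnn}

\subsection{Message passing as a local rule}
\begin{definition}[Local rule]
A rule of radius $R\ge4\rho$ assigns symmetric real numbers $\tau_{PN}$ to every
mesh. They vanish when $|x_P-x_N|>R$, and depend only on
$(P,N,X\cap B(x_P,R))$ up to translation. The rule is
\begin{itemize}
\item \emph{stable} if, for some $\kappa$, on every mesh $|\tau_{PN}|\le\kappa$
and $\kappa E(u)\ge\sum_{P\sim N}(u_N-u_P)^2$ for all finitely supported $u$;
\item \emph{positive two-point} if $d=2$, $\tau_{PN}>0$ for $P\sim N$, and
$\tau_{PN}=0$ otherwise.
\end{itemize}
\end{definition}
Any GNN of fixed depth that computes symmetric coefficients on a bounded stencil
from translation-invariant geometric features, measured in units of $h$, defines
a rule. Stable rules may have negative coefficients. Positive two-point rules
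need not satisfy any uniform bound. Every rule below is of one of these two
kinds. More generally, a quantity attached to a vertex is \emph{local} if it
depends only on the mesh within a fixed distance of that vertex, up to
translation.

\subsection{The periodic test}
A rule \emph{passes the periodic test} if, for each lattice $\Gamma$, each fixed
$\Gamma$-periodic mesh $X$, each $T_0$ and each $t\in(0,1]$, we have
$\operatorname{err}_h(t)\to0$ along $h=1,\frac12,\frac13,\dots$. The test only
uses refinement by repetition of a fixed pattern. It asks for no rate and no
uniformity in the pattern.

The effective diffusion matrix of a periodic mesh is defined by
\begin{equation}\label{eq:K}
 \xi\cdot\K(X)\xi=\frac1{|\R^d/\Gamma|}
 \min\{E^\per(U):U_{P+\gamma}=U_P+\xi\cdot\gamma\ \text{ for }\gamma\in\Gamma\}.
\end{equation}
Under this refinement the scheme converges to
$\partial_tT=\nabla\cdot(\K\nabla T)$; see Lemma~\ref{lem:bloch}.

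\section{Convergent rules extrapolate to unstructured meshes}\label{sec:rate}

\begin{result}
\begin{theorem}[From periodic meshes to all meshes]\label{th:rate}
For a stable rule in dimension $d\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] The rule passes the periodic test.
\item[(b)] $\K(X)=I$ for every periodic mesh $X$.
\item[(c)] For every $\Gamma$ there is $C$ such that, for all $h\le1$ and all
meshes $X$ with $hX$ $\Gamma$-periodic,
\begin{equation}\label{eq:rate}
 \sup_{0\le t\le1}\operatorname{err}_h(t)\le Ch\,\|T_0\|_{C^3}.
\end{equation}
\end{enumerate}
\end{theorem}
\end{result}
In (c), the mesh of the torus need contain no repeated pattern, and $C$ does not
depend on it. In particular, no stable rule has a worst-case order strictly
between zero and one.

\begin{remark}
Such rules exist in every dimension. Fit an affine function to $u$ around each
cell by least squares, and blend the fits with a smooth local partition of unity.
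Let $E(u)$ be the Dirichlet energy of the blend plus the squared residuals of the
fits. Jensen's inequality gives $\K\ge I$, and affine data give equality.
\end{remark}

\section{Two-point rules can only rediscover the orthogonal scheme}\label{sec:class}

\subsection{Networks of any depth}
Let $d=2$. Give each vertex $v$ a new position $y_v$ and a weight
$\omega_v\in\R$. The \emph{power centre} $z_P$ of a displaced triangle is the
point for which $|z_P-y_v|^2-\omega_v$ is the same at its three vertices. Let $J$
be the clockwise rotation by $\pi/2$. For an edge $vv'$ with $P$ on its left and
$N$ on its right, consider the relation
\begin{equation}\label{eq:orth}
 \tau_{PN}\,(z_N-z_P)=J(y_{v'}-y_v).
\end{equation}
It says that $z_N-z_P$ is normal to the displaced face, and that $\tau_{PN}$ is
the length of that face divided by the distance between the cell points.

\begin{result}
\begin{theorem}[Classification]\label{th:class}
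A positive two-point rule of radius $R$ passes the periodic test if and only if
there are bounded local functions $y_v-v\in\R^2$ and $\omega_v\in\R$ such that,
on every mesh, the displaced triangles keep their orientation and triangulate
the plane, and their power centres satisfy \eqref{eq:orth}.

These functions can be chosen to depend on the mesh within distance $C(\rho)R$.
If such a rule also satisfies $\inf_X\inf_{P\sim N}\tau_{PN}>0$, then
\eqref{eq:rate} holds.
\end{theorem}
\end{result}

This suggests an architecture: predict three numbers per vertex and compute
$\tau$ from \eqref{eq:orth}. As long as the triangles do not fold and $\tau$
stays positive, every choice of network parameters passes the test. No
convergent positive two-point rule is lost by this parametrisation.

The choice $y_v=v$, $\omega_v=0$ gives the circumcentre rule
\begin{equation}\label{eq:cot}
 \tau^*_{PN}=\frac2{\cot\theta+\cot\theta'},
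\end{equation}
where $\theta,\theta'$ are the angles opposite the common face. All local
displacements and weights that are small enough, relative to the nearby
distances between circumcentres, give further examples.

\subsection{Networks that see two cells}
\begin{corollary}\label{cor:two}
Suppose that a positive two-point rule passes the periodic test, and that
$\tau_{PN}$ depends only on $(P,N)$ up to translations and half-turns. Then
$\tau_{PN}=\tau^*_{PN}$ whenever $P$ and $N$ are acute. In particular, no
positive function of $(V_P,V_N,A_{PN},\delta_{PN})$ passes the test.
\end{corollary}
For the last statement, take the common face with ends $(\pm1,0)$ and the apexes
$(s,\pm\sqrt3)$, $0\le s\le\frac12$. All these pairs have $V_P=V_N=\sqrt3$,
$A_{PN}=2$ and $\delta_{PN}=2/\sqrt3$, exactly as in the training set of
\cite[Section 4.1]{GVH}. They require the different values
$\tau^*=2\sqrt3/(2+s^2)$. One extra round of message passing removes the
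obstruction, since the angle in $P$ satisfies
$4V_P\cot\theta=\sum_{N'\sim P}A_{PN'}^2-2A_{PN}^2$.

\subsection{Accuracy of the discovered schemes}
\begin{corollary}\label{cor:order}
Let $X$ be a planar lattice mesh whose triangles are not equilateral. The rule
\eqref{eq:centroid} has $\K(X)\ne I$. For every positive two-point rule there is
a smooth $T_0$ such that $\liminf_{h\to0}\operatorname{err}_h(1)/h>0$ on $X$.
\end{corollary}

\begin{remark}
The 2-hop update, as printed in \cite[Section 5.2]{GVH}, adds $\tau=\frac12$
between second neighbours. On the equilateral mesh of side $2$, centroid values
minimise \eqref{eq:K} by symmetry. The new terms add $6|\xi|^2$ per period of
area $2\sqrt3$, so $\K=(1+\sqrt3)I$. That update therefore fails the test too.
\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{Convergence of finite volume schemes}
The usual theory proves convergence from consistency of the fluxes, on
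orthogonal meshes \cite{EGH} or with wider stencils \cite{SUSHI}.
Supraconvergence \cite{Kreiss} and geometric correctors \cite{BGP} explain why
particular schemes do better than their truncation errors suggest, and
H-convergence describes possible limits \cite{EG}. Our theorems start from
convergence and apply to every local rule in the two classes. They are analogous
to Liv\v sic's theorem \cite{Livsic}, in which identities along all periodic
orbits force a function to be a coboundary.

\paragraph{Discrete Laplacians and power diagrams}
The links between linear precision, orthogonal duals and weighted Delaunay
triangulations go back to Maxwell and Cremona; see \cite{Glick,WMKG}. The closest
results to Theorem~\ref{th:class} are those of Erickson and Lin \cite{EL} and Lam
\cite{Lam}. They realise a single positively weighted toroidal graph as a
weighted Delaunay decomposition of a suitable flat torus. This yields $y$ and
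$\omega$ on one periodic mesh, by solving a global linear system. What is new in
Theorem~\ref{th:class} is that, for a convergent rule, these functions are
bounded and have a finite range of dependence, on all meshes at once.

\paragraph{Homogenisation and unique continuation}
We use Bloch waves and two-scale expansions as in \cite{BLP}. Correctors for
local defects are studied in \cite{BLL}, and defects that leave the outer field
undisturbed are the neutral inclusions of \cite{Milton}. Dividing a Fourier
transform by an irreducible symbol is an idea from the study of embedded
eigenvalues \cite{KV}. Lemma~\ref{lem:uc} adapts the planar sign-counting
argument of Bou-Rabee, Cooperman and Ganguly \cite{BCG}.

\section{Conclusion}
Using one local rule on all meshes is a strong constraint. It turns convergence
on repeated patterns into a uniform first-order estimate, and it reduces planar
two-point fluxes to the orthogonal scheme on a displaced mesh. Our results
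concern symmetric fluxes that are linear in the temperature, on quasi-uniform
Delaunay meshes without boundary. We have not treated graded meshes, boundary
conditions, or rules that pass the test only approximately.

\begin{thebibliography}{99}\small
\bibitem{BLP} A. Bensoussan, J.-L. Lions, G. Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.
\bibitem{BLL} X. Blanc, C. Le Bris, P.-L. Lions. On correctors for linear elliptic homogenization in the presence of local defects. arXiv:1801.10335.
\bibitem{BGP} D. Bouche, J.-M. Ghidaglia, F. Pascal. Error estimate and the geometric corrector for the upwind finite volume method applied to the linear advection equation. \emph{SIAM J. Numer. Anal.} 43, 2005.
\bibitem{BCG} A. Bou-Rabee, W. Cooperman, S. Ganguly. Unique continuation on planar graphs. arXiv:2309.13728.
\bibitem{EL} J. Erickson, P. Lin. A toroidal Maxwell--Cremona--Delaunay correspondence. \emph{SoCG}, 2020.
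\bibitem{EG} R. Eymard, T. Gallou\"et. H-convergence and numerical schemes for elliptic problems. \emph{SIAM J. Numer. Anal.} 41, 2003.
\bibitem{EGH} R. Eymard, T. Gallou\"et, R. Herbin. Finite volume methods. \emph{Handbook of Numerical Analysis} VII, 2000.
\bibitem{SUSHI} R. Eymard, T. Gallou\"et, R. Herbin. Discretisation of heterogeneous and anisotropic diffusion problems on general nonconforming meshes. arXiv:0801.1430.
\bibitem{Faille} I. Faille. A control volume method to solve an elliptic equation on a two-dimensional irregular mesh. \emph{Comput. Methods Appl. Mech. Engrg.} 100, 1992.
\bibitem{Floater} M. Floater. One-to-one piecewise linear mappings over triangulations. \emph{Math. Comp.} 72, 2003.
\bibitem{GVH} P. Garnier, J. Viquerat, E. Hachem. Automated discovery of finite volume schemes using Graph Neural Networks. arXiv:2508.19052.
\bibitem{Glick} D. Glickenstein. Geometric triangulations and discrete Laplacians on manifolds. arXiv:math/0508188.
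\bibitem{Hor} L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, 3rd ed., 1990.
\bibitem{Kreiss} H.-O. Kreiss, T. Manteuffel, B. Swartz, B. Wendroff, A. White. Supra-convergent schemes on irregular grids. \emph{Math. Comp.} 47, 1986.
\bibitem{KV} P. Kuchment, B. Vainberg. On the structure of eigenfunctions corresponding to embedded eigenvalues of locally perturbed periodic graph operators. \emph{Comm. Math. Phys.} 268, 2006.
\bibitem{Lam} W. Y. Lam. Delaunay decompositions minimizing energy of weighted toroidal graphs. arXiv:2203.03846.
\bibitem{Livsic} A. N. Liv\v sic. Homology properties of Y-systems. \emph{Math. Notes} 10, 1971.
\bibitem{Milton} G. Milton. \emph{The Theory of Composites}. Cambridge University Press, 2002.
\bibitem{Pfaff} T. Pfaff, M. Fortunato, A. Sanchez-Gonzalez, P. Battaglia. Learning mesh-based simulation with graph networks. \emph{ICLR}, 2021.
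\bibitem{Trask} N. Trask, A. Huang, X. Hu. Enforcing exact physics in scientific machine learning: a data-driven exterior calculus on graphs. \emph{J. Comput. Phys.} 456, 2022.
\bibitem{WMKG} M. Wardetzky, S. Mathur, F. K\"alberer, E. Grinspun. Discrete Laplace operators: no free lunch. \emph{Symposium on Geometry Processing}, 2007.
\end{thebibliography}

\appendix

\section{Meshes and periodic limits}

\subsection{Mesh surgery}
Let $\Lambda$ be the lattice $A_d^*$, scaled to minimal distance $2$. Its Delaunay
cells are simplices and its covering radius is $\sqrt{(d+2)/3}<\rho$, so it is a
mesh. For $d=2$ it is equilateral. A \emph{defect mesh} is a mesh equal to
$\Lambda$ outside a bounded set. A \emph{move} changes one mesh into another
inside a ball of radius $2\rho$.

The conditions defining a mesh can be checked in closed balls of radius $\rho$.
By compactness they survive small perturbations of finitely many points.

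\begin{lemma}\label{lem:surgery}
Let $X,X'$ be meshes and $G\subset\R^d$. Suppose that the set $Z$ of points of
$X\triangle X'$ within $10\rho$ of $G$ is finite. Then finitely many moves, which
change only points within $5\rho$ of $Z$, turn $X$ into a mesh equal to $X'$ on
$G$.
\end{lemma}
\begin{proof}
Perturb the points of $X\cup X'$ within $4\rho$ of $Z$ into general position, one
at a time. Make the perturbation so small that applying any part of it leaves
both $X$ and $X'$ meshes. Call the results $\tilde X,\tilde X'$.

Starting from $\tilde X$, treat in turn each point $p\in\tilde X'$ that comes
from $Z$. Insert $p$ and delete the other points at distance $\le1$ from it; none
of them is in $\tilde X'$. While some point of $\R^d$ is at distance $\ge\rho$
from the set, add a generic point next to it. This happens in $B(p,\rho+1)$ and
stops by a packing argument. After all these steps, the set contains every point
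of $\tilde X'$ within $9\rho$ of $G$. Delete, one at a time, the points not in
$\tilde X'$ that lie within $6\rho$ of $G$.

Each step preserves separation and covering. If the closure of an empty ball
meets a place where the current set differs from $\tilde X$, all points on its
boundary are among the generic ones. Otherwise it is an empty ball of
$\tilde X$. So each step is a move. The set now equals $\tilde X'$ within $6\rho$
of $G$, and we undo the perturbation within $\rho$ of $G$.
\end{proof}

Taking $X=\Lambda$ shows that every bounded part of a mesh extends to a defect
mesh. It also lets us \emph{truncate} a defect mesh: keep it on a half-space, and
replace it by $\Lambda$ beyond distance $15\rho$ from that half-space. Truncation
enlarges the defect by at most $5\rho$.

\subsection{The periodic limit}
\begin{lemma}\label{lem:bloch}
Let $X$ and $T_0=e^{ik\cdot x}$ be $\Gamma$-periodic, and let $U^k$ minimise
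\eqref{eq:K} for $\xi=k$. For fixed $t>0$,
\[
 T_P(t)=e^{ihk\cdot x_P}\Big(e^{-t\,k\cdot\K k+\mathcal O(h)}
 \big(1+ih(U^k_P-k\cdot x_P)\big)+\mathcal O(h^2)\Big),
\]
where the $\mathcal O(h)$ term is independent of $P$. Hence convergence on $X$
implies $\K(X)=I$.
\end{lemma}
\begin{proof}
This is the usual Bloch expansion \cite{BLP}. Write $T_P=e^{ihk\cdot x_P}p_P$
with $p$ periodic. Then $\dot p=-h^{-2}S(hk)p$, where the matrix $S(\eta)$ is
self-adjoint for the weights $V_P$ and has the form
$\frac12\sum\tau_{PN}|e^{i\eta\cdot(x_N-x_P)}p_N-p_P|^2$. We have $S(0)\ge0$, with
only constants in its kernel. For a stable rule this follows by applying
stability to a periodic function cut off to many periods. Perturbation of this
simple eigenvalue gives the eigenvector
$1+i(U^\eta-\eta\cdot x)+\mathcal O(|\eta|^2)$ and the eigenvalue
$\eta\cdot\K\eta+\mathcal O(|\eta|^3)$. The other modes are
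$\mathcal O(e^{-ct/h^2})$.
\end{proof}

\subsection{A common set of unknowns}
Fix a basis of $\Lambda$, with half-open parallelepiped $\Pi$. The cubes
$Q_L=[-L,L]^d$, the norm $|n|_1$ and Fourier transforms refer to this basis. For
$n\in\Lambda$, list the cells with centroid in $n+\Pi$ in lexicographic order of
centroids. There are at most $m=m(d,\rho)$ of them. Complete the list with dummy
unknowns of volume zero, each joined with coefficient $1$ to the
lexicographically first cell containing $n$. This does not change \eqref{eq:K}.

Every mesh $X$ now has the sites $s=(n_s,i)\in\Lambda\times\{1,\dots,m\}$. Its
energy $E_X$ and operator $(H_Xu)_s=\sum_{s'}\tau_{ss'}(u_s-u_{s'})$ have bounded
range and depend on $X$ within a bounded distance. The construction commutes with
translations by $\Lambda$. Let $\nabla u(n)$ list the differences
$u(n+e_j,1)-u(n,1)$ along the basis vectors and the differences $u(n,i)-u(n,1)$.
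Norms are $\ell^2$ norms, restricted to the set in the subscript. Nearby cells
are joined by chains of adjacent cells of bounded length, so
\begin{equation}\label{eq:coercive}
 c\|\nabla u\|^2\le E_X(u)\le C\|\nabla u\|^2 .
\end{equation}
This extends to periodic functions on periodic meshes, and to the space
$\mathcal H$ of functions with $\nabla u\in\ell^2$ modulo constants, in which
finitely supported functions are dense. For a stable rule the constants are
uniform. For a positive two-point rule they are uniform over meshes made of
$\Lambda$ and well separated $\Lambda$-translates of one fixed defect, since only
finitely many coefficients occur.

Write $E_0,H_0$ when $X=\Lambda$. Fix a unit vector $\xi$, and let $U^0$ solve
$H_0U^0=0$ with $U^0_s-\xi\cdot n_s$ periodic under $\Lambda$.

\section{Mesh defects are invisible}

\begin{proposition}\label{prop:defect}
Suppose that $\K=I$ on all periodic meshes. There is $\mu>0$, depending only on
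$H_0$, such that every defect mesh $X$ has a unique corrector $\chi_X$ with
\[
 H_X(U^0+\chi_X)=0,\qquad |\chi_X(s)|\le C_Xe^{-\mu|n_s|_1}.
\]
\end{proposition}

\paragraph{Proof sketch}
\begin{enumerate}
\item Repeating a defect periodically shows that it has zero excess energy.
\item Applied to two copies of the defect, this makes their interaction much
smaller than that of two multipoles.
\item In Fourier variables, this excludes a multipole of any order.
\end{enumerate}

\begin{proof}
Uniqueness follows from \eqref{eq:coercive}. In this proof $C$ may depend on $X$.

\emph{Step 1.} The form $W=E_X-E_0$ satisfies
$|W(u,u')|\le C\|\nabla u\|_Q\|\nabla u'\|_Q$ for some finite cube $Q$. By
\eqref{eq:coercive}, the functional $F(\varphi)=E_0(\varphi)+W(U^0+\varphi)$ has a
unique minimiser $\chi\in\mathcal H$. It is characterised by
\begin{equation}\label{eq:EL}
 E_0(\chi,\varphi)+W(U^0+\chi,\varphi)=0\qquad(\varphi\in\mathcal H),
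\end{equation}
which says that $H_X(U^0+\chi)=0$. Taking $\varphi=\chi$ gives
$F(\chi)=W(U^0+\chi,U^0)$.

Repeat the defect along $j\Lambda$, with $j$ large. Both this mesh and $\Lambda$
have $\K=I$, so the periodic version of $F$ has minimum zero. Its minimiser
$\chi^{(j)}$ thus satisfies $W(U^0+\chi^{(j)},U^0)=0$. Its gradient has bounded
norm on a period. Any pointwise subsequential limit, modulo constants, lies in
$\mathcal H$ and solves \eqref{eq:EL}. Hence $\min F=0$, for every defect mesh.

\emph{Step 2.} For large $n\in\Lambda$, let $W_n,\chi_n$ be the translates of
$W,\chi$ by $n$. The mesh containing both copies of the defect has the functional
\[
 F_n(\varphi)=E_0(\varphi)+W(U^0+\varphi)+W_n(U^0+\varphi),\qquad \min F_n=0.
\]
Put $\Theta(n)=E_0(\chi,\chi_n)$ and
$a(n)=\|\nabla\chi\|_{Q+n}^2+\|\nabla\chi\|_{Q-n}^2$. From \eqref{eq:EL} and
$F(\chi)=0$ we get
\begin{align*}
 F_n(\chi+\chi_n)&=-2\Theta(n)+W(\chi_n)+W_n(\chi),\\
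 \tfrac12F_n'(\chi+\chi_n)\varphi&=W(\chi_n,\varphi)+W_n(\chi,\varphi).
\end{align*}
The second line and coercivity, which is uniform in $n$, give
$0\le F_n(\chi+\chi_n)\le Ca(n)$. The first line then gives
\begin{equation}\label{eq:interaction}
 |\Theta(n)|\le Ca(n)\qquad\text{for large }n.
\end{equation}

\emph{Step 3.} Let $H(k)$ and $D(k)$ be the symbols of $H_0$ and $\nabla$, for
$k\in[-\pi,\pi]^d$. By \eqref{eq:coercive}, $p^*Hp\asymp|Dp|^2$. So $H$ with its
first row and column removed is positive definite for every $k$. Taking the Schur
complement gives
\[
 H^{-1}=B+\frac{\beta\beta^*}{\lambda},\qquad
 \lambda(k)=\min_{p_1=1}p^*H(k)p\asymp|k|^2,
\]
where $\beta(k)$ is the minimiser. The functions $B,\beta,\lambda$ are periodic
and real analytic, and $\beta(0)=(1,\dots,1)$, so $D(0)\beta(0)=0$. The quadratic
part $\lambda_2$ of $\lambda$ is positive definite. As $d\ge2$, it is irreducible
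over $\R$.

The function $f=H_0\chi$ has finite support and sum zero. Put
$\phi=\beta^*\hat f$. Then $\phi(0)=0$, and $\phi$ extends holomorphically to a
complex neighbourhood of $\R^d$ that is independent of $X$. Moreover
$\widehat{\nabla\chi}=DB\hat f+D\beta\,\phi/\lambda$, and the numbers $\Theta(n)$
are the Fourier coefficients of $\hat f^*B\hat f+|\phi|^2/\lambda$.

By Weierstrass division \cite[Theorem 6.1.1]{Hor}, on a small polydisc about $0$
chosen independently of $\phi$ there is a unique holomorphic decomposition
$\phi=g\lambda+r$, with $r$ a polynomial of degree at most one in $k_d$. Both
$\phi$ and $\lambda$ have real Taylor coefficients in the variable $ik$, and by
uniqueness so does $r$.

Suppose that $r\ne0$. Its lowest homogeneous part is $i^\nu p$, with $p$ a real
polynomial of degree $\nu\ge1$. Since $D\beta\,r$ vanishes to order $\nu+1$, the
derivatives of $D\beta\,r/\lambda$ of order at most $\nu-1$ are bounded near $0$.
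Thus $\widehat{\nabla\chi}$ lies in the Sobolev space $H^{\nu-1}$, and
$\sum_n|n|^{2\nu-2}a(n)<\infty$. By \eqref{eq:interaction}, $|\phi|^2/\lambda$ is
of class $C^{2\nu-2}$. Near $0$ it differs by an analytic function from
\[
 |r|^2/\lambda=p^2/\lambda_2+\mathcal O(|k|^{2\nu-1}).
\]
Taylor's formula forces the homogeneous function $p^2/\lambda_2$, of degree
$2\nu-2$, to be a polynomial. Hence $\lambda_2$ divides $p$. This is impossible,
since $p$ has degree at most one in $k_d$.

So $r=0$, and $H^{-1}\hat f$ is holomorphic in a strip about $\R^d$ that is
independent of $X$. Its inverse Fourier transform has the same gradient as $\chi$
and has the required decay.
\end{proof}

\section{Proof of the first-order estimate}

In Theorem~\ref{th:rate}, (c) implies (a) directly, and (a) implies (b) by
Lemma~\ref{lem:bloch}. We assume (b) and prove (c). Constants now depend on the
rule but not on the mesh. Let $\D_L$, for $L\ge1$, be the set of meshes equal to
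$\Lambda$ outside $Q_L$, and put $U_X=U^0+\chi_X$. The letter $\sigma$ denotes any
of the $d$ coordinates in the lattice basis, or its negative.

\paragraph{Proof sketch}
\begin{enumerate}
\item Proposition~\ref{prop:defect} gives a uniform decay rate in half-spaces
where the mesh is $\Lambda$.
\item A comparison of four meshes transfers this decay to arbitrary half-spaces.
\item This bounds the correctors and the flux errors, and a two-scale expansion
concludes.
\end{enumerate}

\subsection{Localisation of the corrector}
\begin{lemma}\label{lem:fast}
If $u=\mathcal O(e^{-\mu|n|_1})$ and $H_0u=0$ on $\{\sigma\ge b\}$, then, with
constants independent of $u$,
\[
 \|\nabla u\|_{\sigma=b+j}\le Ce^{-cj}\|\nabla u\|_{b\le\sigma\le b+C}
 \qquad(j\ge0).
\]
\end{lemma}
\begin{proof}
Apply the adjugate of $H_0$. Each component of $\nabla u$ is then annihilated on
$\{\sigma\ge b+C\}$ by the scalar operator with symbol $\det H(k)$, which is
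nonzero for $k\ne0$. Take the Fourier transform in the other $d-1$ coordinates.
For each nonzero frequency we get a sequence that is $\mathcal O(e^{-\mu j})$ and
is annihilated by a nonzero polynomial of bounded degree in the shift $S$.

A factor $S-\alpha$ with $|\alpha|>e^{-\mu}$ is injective on such sequences, so it
can be removed. The companion matrices of the remaining monic polynomials lie in
a compact family with spectral radii at most $e^{-\mu}$. By Cauchy's formula
their $j$th powers are bounded by $Ce^{-\mu j/2}$. Plancherel's theorem concludes.
\end{proof}

\begin{lemma}\label{lem:local}
For $X\in\D_L$ and every integer $b$,
\begin{equation}\label{eq:slab}
 \|\nabla\chi_X\|_{\sigma=b}+\|\chi_X\|_{\sigma=b}\le CL^{(d-1)/2}.
\end{equation}
If $X'\in\D_L$ equals $X$ on $\{\sigma\ge b\}$, then
\begin{equation}\label{eq:decay}
 \|\nabla(\chi_X-\chi_{X'})\|_{\sigma\ge b+\ell}\le Ce^{-c\ell}L^{(d-1)/2}
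 \qquad(\ell\ge0).
\end{equation}
\end{lemma}
\begin{proof}
Let $M(L)$ be the supremum of $\|\nabla\chi_X\|_{\sigma=b}$, and $\Phi(\ell,L)$
that of the left side of \eqref{eq:decay}, over all admissible $X,X',\sigma,b$.
Testing the corrector equation with $\chi_X$ bounds $\|\nabla\chi_X\|^2$ by $C$
times the number of sites where $H_X$ and $H_0$ differ. In particular
$M(L)\le CL^{d/2}$.

\emph{Four meshes.} Take $b=0$ and $\ell$ large. Comparing both $X$ and $X'$ with
a common truncation, we may assume that $X'=\Lambda$ on $\{\sigma\le-C\}$. This
costs a factor $2$ and replaces $L$ by $L+C$. Let $Y$ be a truncation of $X$,
equal to $X$ on $\{\sigma\le\ell\}$ and to $\Lambda$ on $\{\sigma\ge\ell+C\}$. Let
$Y'$ be the mesh equal to $X'$ on $\{\sigma\le\ell\}$ and to $Y$ on
$\{\sigma\ge0\}$.

The operator $W_1=H_X-H_{X'}=H_Y-H_{Y'}$ involves only $\{\sigma\le C\}$, and
$W_2=H_X-H_Y$ involves only $\{\sigma\ge\ell-C\}$. Set $u=\chi_Y-\chi_{Y'}$ and
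$u'=\chi_{X'}-\chi_{Y'}$. The four corrector equations give
\[
 H_X(\chi_X-\chi_{X'}-u)=-W_1U_{X'}-W_2U_Y+(W_1+W_2)U_{Y'}=-W_1u'-W_2u.
\]
By coercivity,
\begin{equation}\label{eq:four}
 \|\nabla(\chi_X-\chi_{X'})\|_{\sigma\ge\ell}
 \le C\|\nabla u\|_{\sigma\ge\ell-C}+C\|\nabla u'\|_{\sigma\le C}.
\end{equation}
Replacing $\sigma$ by $\ell-\sigma$ exchanges the roles of $u$ and $u'$, so we
only estimate $u$. Since $H_0u=0$ on $\{\sigma\ge\ell+C\}$, Lemma~\ref{lem:fast}
gives $\|\nabla u\|_{\sigma\ge\ell-C}\le CM(L+C)$. Hence, for large $\ell$,
\begin{equation}\label{eq:base}
 \Phi(\ell,L)\le CM(L+C).
\end{equation}
Summing increments from infinity, the same lemma gives
$\|u\|_{\sigma=\ell}\le C\|\nabla u\|_{\sigma\ge\ell}$.

\emph{Contraction.} Let $w$ be a large integer and $\ell\ge3w$. Let $\zeta$ equal
$0$ for $\sigma\le\ell-w$, equal $1$ for $\sigma\ge\ell-\sqrt w$, and equal
$2\log(w/(\ell-\sigma))/\log w$ in between. As $H_Yu=0$ on $\{\sigma\ge C\}$, we
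have $E_Y(u,\zeta^2u)=0$. Therefore
\[
 E_Y(\zeta u)=\frac12\sum_{s,s'}\tau_{ss'}u_su_{s'}(\zeta_s-\zeta_{s'})^2
 \le\frac C{\log^2w}\sum_{j=0}^{2w}\frac{\|u\|^2_{\sigma=\ell-j}}{(1+j)^2}
 \le\frac C{\log^2w}\|\nabla u\|^2_{\sigma\ge\ell-2w}.
\]
The last step uses the bound on $\|u\|_{\sigma=\ell}$ and Hardy's inequality
$\sum_ja_j^2/(1+j)^2\le4a_0^2+4\sum_j(a_{j+1}-a_j)^2$. Fix $w$ large enough. Then
\eqref{eq:coercive} and \eqref{eq:four} give
$\Phi(\ell,L)\le\frac12\Phi(\ell-2w,L+C)$. Iterating and using \eqref{eq:base},
\begin{equation}\label{eq:iter}
 \Phi(\ell,L)\le Ce^{-c\ell}M(L+C\ell)\qquad(\ell\ge w).
\end{equation}

\emph{The bound on $M$.} Truncate $X$ twice, keeping $\{|\sigma-b|\le\ell\}$. The
resulting operator differs from $H_0$ at no more than $C\ell L^{d-1}$ sites. Hence
\[
 M(L)\le2\Phi(\ell,L+C)+C\ell^{1/2}L^{(d-1)/2}.
\]
For a fixed large $\ell$, \eqref{eq:iter} turns this into
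$M(L)\le\frac12M(L+C)+CL^{(d-1)/2}$. Since $M$ grows at most polynomially,
iteration gives $M(L)\le CL^{(d-1)/2}$. This and \eqref{eq:iter} prove
\eqref{eq:decay}, including the range $\ell<w$.

Finally, let $Y$ be a truncation of $X$ keeping $\{\sigma\le b\}$. Sum the
increments of $\chi_X-\chi_Y$ from $\sigma=-\infty$ to $b$, using
\eqref{eq:decay}. Sum those of $\chi_Y$ from $+\infty$ to $b$, using
Lemma~\ref{lem:fast} and the bound on $M$. This completes \eqref{eq:slab}.
\end{proof}

\subsection{The flux}
Define $q_X(s)=\frac12\sum_{s'}\tau_{ss'}(U_X(s')-U_X(s))(n_{s'}-n_s)\in\R^d$.

\begin{lemma}\label{lem:flux}
If $X\in\D_L$ and $\varphi$ is supported in $Q_L$, then
$\big|\sum_s(q_X(s)-V_s\xi)\varphi_s\big|\le CL^{d/2}\|\nabla\varphi\|$.
\end{lemma}
\begin{proof}
For $X=\Lambda$, the vectors $q_\Lambda(s)-V_s\xi$ are periodic. They sum to zero
over each period because $\K(\Lambda)=I$, which gives the bound. Next,
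$\sum_sV_s\varphi_s$ is the integral of a function that is constant on cells.
Changing the mesh from $\Lambda$ to $X$ changes this function, at each point, by
a difference of $\varphi$ at two nearby sites. So the integral changes by at most
$CL^{d/2}\|\nabla\varphi\|$. It remains to treat each coordinate
$\sigma(q_X-q_\Lambda)$.

Let $X_b$ be truncations keeping $\{\sigma\le b\}$. They lead from $\Lambda$ to $X$
in at most $CL$ steps. Let $\mathcal J_{ss'}$ be the change of the current
$\tau_{ss'}(U_{s'}-U_s)$ from $X_{b-1}$ to $X_b$. These meshes agree outside
$\{|\sigma-b|\le C\}$, so Lemma~\ref{lem:local} gives
$\|\mathcal J\|_{\sigma=j}\le Ce^{-c|j-b|}L^{(d-1)/2}$. The current $\mathcal J$
is antisymmetric and has zero divergence. Testing it against
$(\sigma-b)\varphi$ gives
\[
 \sum_s\sigma\big(q_{X_b}(s)-q_{X_{b-1}}(s)\big)\varphi_s
 =-\frac12\sum_{s,s'}\mathcal J_{ss'}\,(\sigma(n_{s'})-b)(\varphi_{s'}-\varphi_s).
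\]
This is bounded by $CL^{(d-1)/2}\sum_je^{-c|j-b|}\|\nabla\varphi\|_{\sigma=j}$.
Sum over $b$ and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The error estimate}\label{app:error}
Let $hX$ be $\Gamma$-periodic and put $E_h=h^{d-2}E^\per$. It suffices to find a
linear map $\I$ from smooth functions to periodic cell values such that, for all
periodic $e$,
\begin{equation}\label{eq:cons}
\begin{aligned}
 \|\I\varphi-\varphi\|_h&\le Ch\|\varphi\|_{C^1},\\
 |E_h(\I\varphi,e)+(\Delta\varphi,e)_h|
 &\le Ch\|\varphi\|_{C^3}\big(E_h(e)^{1/2}+\|e\|_h\big).
\end{aligned}
\end{equation}
Indeed, $e=(T_P)_P-\I T$ then satisfies $\|e(0)\|_h\le Ch\|T_0\|_{C^1}$ and
\[
 \frac12\frac d{dt}\|e\|_h^2+E_h(e)=-(\I\Delta T,e)_h-E_h(\I T,e)
 \le Ch\|T_0\|_{C^3}\big(E_h(e)^{1/2}+\|e\|_h\big).
\]
The inequalities of Young and Gronwall give \eqref{eq:rate}.

Choose $\vartheta\in C_c^\infty(\R^d)$ whose $\Gamma$-translates sum to one, and
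put $\psi(x)=(\vartheta\varphi)(hx)$. By Lemma~\ref{lem:surgery}, some mesh in
$\D_L$, with $L=C/h$, equals $X$ on a neighbourhood of
$h^{-1}\operatorname{supp}\vartheta$ of any prescribed constant width. The sums
and norms below are taken near this support. Let $U^j,q^j$ be the functions of
that mesh when $\xi$ is the $j$th Euclidean basis vector, and let
$\eta^j_s=U^j_s-\xi\cdot n_s$. By \eqref{eq:slab},
$\|\eta^j\|+\|\nabla U^j\|\le CL^{d/2}$. Set
\[
 \Psi_s=\psi(n_s)+\sum_j\eta^j_s\,\partial_j\psi(n_s).
\]
Define $\I\varphi$ by restricting $\Psi$ to the cells and summing its translates
by $h^{-1}\Gamma$. The first line of \eqref{eq:cons} follows from the bound on
$\eta$.

For the second line, let $\|\varphi\|_{C^3}\le1$. Extend $e$ to each dummy site by
its value on the attached cell, so that $E^\per(\I\varphi,e)=E_X(\Psi,e)$.
Taylor's formula gives
\[
 \Psi_{s'}-\Psi_s=\sum_j(U^j_{s'}-U^j_s)\,\partial_j\psi(n_s)
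 +\mathcal O\big(h^2(1+|\eta_{s'}|)\big).
\]
Insert this in $E_X(\Psi,e)$ and subtract the identities
$E_X(U^j,e\,\partial_j\psi)=0$. With
$\varepsilon=h^2L^{d/2}(\|\nabla e\|+h\|e\|)$, we obtain
\[
 E_X(\Psi,e)=-\sum_{j,s}e_s\,q^j(s)\cdot\nabla\partial_j\psi(n_s)
 +\mathcal O(\varepsilon)
 =-\sum_PV_Pe_P\,\Delta\psi(x_P)+\mathcal O(\varepsilon).
\]
The second equality is Lemma~\ref{lem:flux}, applied to the functions
$e\,\partial_i\partial_j\psi$.

The region involved is covered by boundedly many periods, and every cell is
within bounded distance of a cell of volume at least $c$. Thus
$\|\nabla e\|^2\le CE^\per(e)$ and $\|e\|^2\le C(h^{-d}\|e\|_h^2+E^\per(e))$.
Multiplying by $h^{d-2}$ gives \eqref{eq:cons}, and Theorem~\ref{th:rate} is
proved.\qed

\section{Proof of the classification}

From now on the rule is positive two-point. A function on a weighted graph is
\emph{harmonic} at a node if it equals the weighted mean of its values at the
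neighbours.

\paragraph{Proof sketch}
\begin{enumerate}
\item On a defect mesh the corrector has finite support. This defines
$y,z,\omega$.
\item By planarity, a move changes these functions only within distance $CR$.
\item Surgery makes them local, and so defines them on every mesh.
\end{enumerate}

\subsection{Two planar lemmas}
\begin{lemma}\label{lem:lattice}
Let $X$ be a lattice mesh with $\K(X)=I$. Let $P$ be a cell with vertices $v_j$,
angles $\theta_j$ and orthocentre $o$, and let $N_j$ be its neighbour opposite
$v_j$. Let $z$ be the vector of minimisers of \eqref{eq:K} for the two Euclidean
basis vectors. Then $\tau_{PN_j}=\tan\theta_j$ and $z_{N_j}-z_P=o-v_j$.
\end{lemma}
\begin{proof}
Write $\tau_j=\tau_{PN_j}$ and $p_j=z_{N_j}-z_P$. Since $N_j=N_3+v_3-v_j$, we have
$p_j=o'-v_j$ for some point $o'$. Harmonicity gives $\sum_j\tau_jp_j=0$, so
\[
 2V_P\,I=\sum_{j=1}^3\tau_jp_j\otimes p_j=\sum_{j=1}^2\tau_jp_j\otimes(v_3-v_j).
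\]
Thus $\tau_1p_1,\tau_2p_2$ are $2V_P$ times the basis dual to $v_3-v_1,v_3-v_2$.
It follows that $\tau_jp_j=A_{PN_j}\mathbf n_j$ for all $j$, where $\mathbf n_j$
is the outer unit normal. So $o'$ lies on all three altitudes, and $o'=o$.
Finally, $o-v_j=A_{PN_j}\cot\theta_j\,\mathbf n_j$.
\end{proof}

The same computation excludes positive translation-invariant coefficients on a
lattice triangulation with obtuse cells. This is the reason to work with Delaunay
meshes.

\begin{lemma}\label{lem:uc}
Give the edges of a planar mesh arbitrary positive weights. Let $u$ be a finitely
supported function on the vertices, harmonic outside $B(0,r)$, where $r\ge\rho$.
Then $u=0$ outside $B(0,C(\rho)r)$.
\end{lemma}
\begin{proof}
Call the graph components of $\{u>0\}$ and $\{u<0\}$ sign domains. By the maximum
principle each one meets $B(0,r)$. Edges are shorter than $2\rho$, so a domain
that leaves this ball has a vertex with $r\le|v|<r+2\rho$. Hence at most
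$n\le C(\rho)r$ domains leave it.

After a rotation, suppose that $u\ne0$ at the vertex $(a,0)$, with
$a\ge r+5\rho k$ and $k\ge1$. Let $\Sigma$ be the union of the closed triangles
with a vertex where $u\ne0$. Each line $x_1=r+5\rho j$, $1\le j\le k$, meets
$\Sigma$, because the domain of $(a,0)$ reaches the ball. Let $p_j$ be the highest
point of $\Sigma$ on this line. It is not interior to $\Sigma$. So, in a triangle
of $\Sigma$ containing it, $p_j$ is a zero of $u$ at a vertex, or lies on an edge
between two zeros. Let $b_j$ be that vertex, or an end of that edge.

The function $u$ is harmonic at $b_j$, vanishes there, and is nonzero at a
neighbour. Thus $b_j$ has neighbours of both signs, all outside the ball. Join
$b_j$ to $\infty$ by going to $p_j$ and then vertically upwards. These curves are
disjoint. Except at their starting points, they meet no edge with an end where
$u\ne0$.

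Contract a spanning tree of each of the $n$ domains. We obtain a simple bipartite
graph on the sphere in which each $b_j$ is joined to a positive domain, to a
negative domain and to $\infty$. Euler's formula gives $3k\le2(k+n+1)$, so
$k\le2n+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:class}}
Suppose first that the rule passes the test. Then $\K=I$ on all periodic meshes.
In Steps 2 and 3, $C$ depends only on $\rho$.

\emph{Step 1: defect meshes.} By Lemma~\ref{lem:lattice}, $\tau=\sqrt3$ on
$\Lambda$, and the centroids are harmonic there. On a defect mesh,
Proposition~\ref{prop:defect} gives a harmonic map $z$ on the cells such that
$z_P-x_P$ decays exponentially. We claim that $z_P-x_P$ has finite support.

Let $g$ be one of its components, restricted to the lattice cells of one
orientation. Applying the mean value property twice shows that, away from the
defect, $g$ is harmonic on $\mathbb Z^2$ with the equally weighted neighbours
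$\pm(1,0),\pm(0,1),\pm(1,-1)$. For large $j$, the Fourier transforms of its rows
therefore satisfy
\[
 (6-2\cos k)\hat g_j=(1+e^{-ik})\hat g_{j+1}+(1+e^{ik})\hat g_{j-1}.
\]
Both characteristic roots tend to $1$ as $k\to0$, while
$\hat g_j=\mathcal O(e^{-\mu j})$. So $\hat g_j(k)=0$ for small $k$, and then for
all $k$ by analyticity. The same holds in the other three coordinate half-planes,
which proves the claim.

As $z$ is harmonic, the increments of $y$ prescribed by \eqref{eq:orth} sum to
zero around each triangle. They define a map $y$. Summing $z_N-z_P$ around a
vertex shows that $y$ is harmonic for the edge weights $1/\tau$. Next define
$\omega$ by
\begin{equation}\label{eq:omega}
 \omega_{v'}-\omega_v=|z_P-y_{v'}|^2-|z_P-y_v|^2 .
\end{equation}
By \eqref{eq:orth}, the right side is the same for both cells containing $vv'$,
and it sums to zero around each triangle. On $\Lambda$ these relations are solved
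by $(y_v,z_P,\omega_v)=(v,x_P,0)$. We normalise $y$ and $\omega$ so that this holds
outside a bounded set. The triple $(y,z,\omega)$ is then unique.

\emph{Step 2: finite range.} Let two defect meshes differ by a move in
$B(p,2\rho)$, and let their triples be $(y,z,\omega)$ and $(y',z',\omega')$. Extend
$y-y'$ by zero to the vertices that belong only to the first mesh. It has finite
support and is harmonic outside $B(p,CR)$. By Lemma~\ref{lem:uc} it vanishes
outside $B(p,CR)$, with a larger $C$. By \eqref{eq:orth} and \eqref{eq:omega},
first $z-z'$ and then $\omega-\omega'$ have zero increments outside such a ball.
They vanish at infinity, so they vanish outside a slightly larger ball.

Lemma~\ref{lem:surgery}, with $G=\R^2$, joins any two defect meshes by moves near
their symmetric difference. Hence there is $R'=CR$ such that $y_v$, $\omega_v$ and
the $z_P$ with $v\in P$ depend only on the mesh in $B(v,R')$.

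\emph{Step 3: all meshes.} For any mesh, define these values by extending its part
in $B(v,R')$ to a defect mesh. By Step 2 the choice of extension does not matter.
Extending larger balls shows that \eqref{eq:orth} and \eqref{eq:omega} still hold.

The extension can be chosen equal to $\Lambda$ outside $B(v,CR)$. By Step 2, its
triple equals that of $\Lambda$ outside a larger ball $B(v,CR)$. The maximum
principle gives $|y_v-v|\le CR$ and $|z_P-x_P|\le CR$. Summing \eqref{eq:omega}
along a path out of the ball bounds $\omega_v$.

We now use Floater's form of Tutte's theorem \cite{Floater}. Suppose that a
triangulated convex polygon has no interior edge joining two boundary vertices.
If a piecewise affine map fixes the boundary and is harmonic, with positive
weights, at all interior vertices, then it is injective. Apply this to a large
lattice hexagon. On a defect mesh, the piecewise affine extension of $y$ is thus
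an orientation-preserving homeomorphism. On any mesh it agrees with such a map on
each bounded set, so it is injective and preserves orientation. It is onto because
it is at bounded distance from the identity. By \eqref{eq:omega}, the $z_P$ are
the power centres.

\emph{Step 4: translations.} By uniqueness, the construction commutes with
translations by $\Lambda$. For $a\in\R^2$ put $y^a_v(X)=y_{v+a}(X+a)-a$. On
$X=\Lambda$, the vector $y^a_v-v$ is a constant $c(a)$. On a defect mesh, $y^a-y$
is harmonic and equals $c(a)$ far away, hence everywhere. By finite range,
$y^a=y+c(a)$ on every mesh. Iteration gives $y^{ja}=y+jc(a)$ for all $j\ge1$, and
boundedness forces $c(a)=0$.

Define $z^a$ in the same way, and $\omega^a_v(X)=\omega_{v+a}(X+a)$. By
\eqref{eq:orth}, $z^a-z$ is constant on each mesh. As above, this constant equals
its value on $\Lambda$ and must vanish. Then \eqref{eq:omega} gives
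$\omega^a=\omega$ by the same argument. So $y_v-v$ and $\omega_v$ are local.

\emph{Step 5: the converse and the rate.} Suppose that \eqref{eq:orth} holds,
that $y_v-v$ and $z_P-x_P$ are bounded and share the periods of the mesh, and that
$\tau\ge c>0$. On a fixed periodic mesh this follows from the condition in the
theorem. For a rule that passes the test and is bounded below, it holds uniformly
on all meshes by Steps 3 and 4. So both remaining claims follow once we prove
\eqref{eq:cons}.

Put $\psi(x)=\varphi(hx)$ and $(\I\varphi)_P=\psi(z_P)$. The first line of
\eqref{eq:cons} is immediate. For the second, let $\|\varphi\|_{C^3}\le1$ and
$g_v=\nabla\psi(v)\cdot J(y_v-v)$. By \eqref{eq:orth},
\begin{align*}
 \tau_{PN}\big(\psi(z_N)-\psi(z_P)\big)
 &=\int_0^1\nabla\psi\big(z_P+s(z_N-z_P)\big)\,ds\cdot J(y_{v'}-y_v)\\
 &=\int_{[v,v']}\nabla\psi\cdot\mathbf n+g_{v'}-g_v+\mathcal O(h^2),
\end{align*}
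where $\mathbf n$ is the outer normal of $P$. The terms $g_{v'}-g_v$ cancel around
each cell. Summation by parts gives
\[
 E_h(\I\varphi,e)=-\sum_Pe_P\int_P\Delta\psi
 +\mathcal O(h^2)\sum_{P\sim N}|e_N-e_P|.
\]
The first term is $-(\Delta\varphi,e)_h+\mathcal O(h)\|e\|_h$. A period has
$\mathcal O(h^{-2})$ edges and $\tau\ge c$, so the second is
$\mathcal O(h)E_h(e)^{1/2}$. The energy estimate of Appendix~\ref{app:error}
finishes the proof.\qed

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:two}]
The convex quadrilateral $P\cup N$ tiles the plane periodically by half-turns
about the midpoints of its sides. Cut each tile along its copy of the common face.
All triangles are acute and congruent to $P$ or $N$, so this is the Delaunay
triangulation of a mesh. Across a side of a tile, a triangle meets its own
half-turn, exactly as in a lattice mesh. Lemma~\ref{lem:lattice} gives
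$\tau=\tau^*$ there. On the diagonals, each of $\tau$ and $\tau^*$ takes a single
value. Hence $\tau\le\tau^*$ on every edge, or $\tau\ge\tau^*$ on every edge.

Both systems have $\K=I$, the second by Theorem~\ref{th:class}. So the minimisers
of \eqref{eq:K} for the larger system also minimise for the smaller one, and have
zero increments wherever the systems differ. By uniqueness they are the
coordinates of the circumcentres, up to constants. Adjacent circumcentres are
distinct, so $\tau=\tau^*$. The example after the statement proves the last
assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
In the notation of Lemma~\ref{lem:lattice}, $x_{N_j}-x_P=x_P-v_j$. If
\eqref{eq:centroid} had $\K=I$, then $|x_P-v_j|=|o-v_j|$ for all three vertices.
This gives $o=x_P$, so $P$ would be equilateral.

Now take any positive two-point rule. If $\K(X)\ne I$, Lemma~\ref{lem:bloch} shows
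that the error does not tend to zero for some plane wave. If $\K(X)=I$, then
$z-x$ differs by $o-x_P\ne0$ between the two orientations of cells. Choose a
periodic plane wave with $k\cdot(o-x_P)\ne0$. By Lemma~\ref{lem:bloch}, its error
at $t=1$ is at least $ch$ for small $h$. For small $h$ the errors of its real and
imaginary parts have equal norms, since the modes $k$ and $-k$ are then
orthogonal. Its real part is the required $T_0$.
\end{proof}

\end{document}
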